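# Local Corruptions Make Huber Outliers Hard: Tight Computational Limits for Robust Gaussian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of $\mathcal N(\mu,I_d)$ when an $\varepsilon$-fraction of the data are Huber outliers (*global* corruptions) and the rest are moved by $\rho$ on average (*local* corruptions). Against either corruption alone, the minimax error is attainable in polynomial time. We show that their combination opens an information–computation gap. The minimax error is of order $\varepsilon+\rho$, whereas the polynomial-time error is of order
$$\varepsilon+\rho+\sqrt{\varepsilon\rho}\,\log^{1/4}\tfrac1{\varepsilon+\rho},$$
with the lower bound holding for statistical query (SQ) algorithms. We also determine the full trade-off. With $\kappa=\varepsilon\rho\sqrt{\log(1/\delta)}/\delta^2$, error $\delta\ge\varepsilon+\rho$ has SQ complexity $d^{\Omega(\kappa)}$, and error $O(\delta)$ is attainable with $(d/\delta)^{O(1+\kappa)}$ samples and time. The gap is specific to the 1-Wasserstein distance: it vanishes for $\mathsf W_p$ corruptions with any fixed $p>1$, and we find its order as $p\downarrow1$. The same limits apply to sliced Wasserstein distribution learning and to robust stochastic optimization.

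## 1 Introduction

Data can be damaged by a few gross errors or by many small ones. Nietert, Goldfeld and Shafiee (2024) gave the first efficient algorithm for learning a distribution when both occur. In their model, clean samples $X_1,\dots,X_n\sim P$ are replaced by points $\tilde X_i$ such that
$$\frac1n\sum_{i\in S}\|\tilde X_i-X_i\|\le\rho\qquad\text{for some } S\subseteq[n],\ |S|\ge(1-\varepsilon)n .$$
For $P$ with bounded covariance, they recover all $k$-dimensional projections to Wasserstein error $O(\sqrt{k\varepsilon}+\rho)$, plus sampling error. They asked whether a Gaussian mean can be found efficiently to error $\tilde O(\varepsilon)+\rho$, and they suspected a computational obstacle.

Pittas and Pensia (2024) obtained error $O(\varepsilon\sqrt{\log(1/\varepsilon)}+\rho)$ in polynomial time. They concluded that local corruptions create no new information–computation gap in this model (their Question 3). Indeed, if $S$ may depend on the data, removing the logarithm is already SQ-hard at $\rho=0$ (Diakonikolas, Kane and Stewart, 2017).

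That logarithm, however, is large enough to conceal an interaction between the two corruptions. To expose it, we consider the outlier model of Huber (1964), in which $S$ is independent of the clean data. Here error $O(\varepsilon)$ is attainable in polynomial time when $\rho=0$ (Diakonikolas et al., 2018), and the sample mean has error $O(\rho)$ when $\varepsilon=0$. This raises the question:

> *If each corruption can be handled optimally in polynomial time, can both be handled optimally at once?*

### 1.1 Our Results

For SQ algorithms, the answer is no. The table gives large-sample errors up to constants.

| Corruption | Minimax | Polynomial time |
|---|---|---|
| Huber only | $\varepsilon$ | $\varepsilon$ |
| $\mathsf W_1$ only | $\rho$ | $\rho$ |
| Huber and $\mathsf W_1$ (Corollary 7) | $\varepsilon+\rho$ | $\varepsilon+\rho+\sqrt{\varepsilon\rho}\log^{1/4}\frac1{\varepsilon+\rho}$ |
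| Huber and $\mathsf W_p$, $1<p\le2$ (Theorem 9) | $\varepsilon+\rho$ | $\varepsilon+\rho+\sqrt{\varepsilon\rho}\min\{\frac p{p-1},\log\frac1{\varepsilon+\rho}\}^{1/4}$ |

At $\rho=\varepsilon$, the earlier bounds for the third row were $\Omega(\varepsilon)$ and $O(\varepsilon\log^{1/2}(1/\varepsilon))$. We improve both, to $\Theta(\varepsilon\log^{1/4}(1/\varepsilon))$.

Theorems 1 and 5 show more precisely that the exponent of $d$ needed for error $\delta$ is of order $1+\varepsilon\rho\sqrt{\log(1/\delta)}/\delta^2$. As a consequence, an efficient guarantee of the form $\alpha\varepsilon+\beta\rho$ is possible exactly when $\alpha\beta\gtrsim\sqrt{\log(1/\varepsilon)}$ (Corollary 8). So in the bound $\tilde O(\varepsilon)+\rho$ sought by Nietert et al., local corruptions force the full factor $\sqrt{\log(1/\varepsilon)}$, even for outliers that would not require it on their own.

The lower bound has a simple mechanism. Outliers at distance $\delta/\varepsilon$ can cancel a mean shift of $\delta$, but they raise the variance by about $\delta^2/\varepsilon$. Efficient algorithms detect this excess. A local adversary can remove it by pulling in tail points at distance about $L=\sqrt{\log(1/\delta)}$, where each unit of transport changes the second moment by about $L$. We show that hiding the outliers from the first $m$ moments costs only $O(m)$ times as much.

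The algorithm replaces the variance in the usual filtering certificate by a polynomial version of Huber's loss. It maximizes this loss through a sum-of-squares relaxation. Its analysis rests on a self-bounding inequality for pseudo-moments at adversarially perturbed Gaussian points (Lemma 6).

### 1.2 Related Work

**Local and global corruptions.** Statistical guarantees under Wasserstein perturbations, alone or with outliers, appear in Zhu, Jiao and Tse (2020) and Chao and Dobriban (2023). Jacobs et al. (2026) treat geometric and Huber contamination together in simulation-based inference. The closest works are Nietert et al. (2024) and Pittas and Pensia (2024). We follow the former in counting large local perturbations as outliers, and we use the algorithm of the latter as a warm start.

**Algorithms for Huber outliers.** Diakonikolas et al. (2018) filter until the weighted mean is accurate outside a subspace of dimension $O(\log(1/\varepsilon))$, which they then search exhaustively. Diakonikolas, Kane, Pensia and Pittas (2023) grow such a subspace one direction at a time. We keep this architecture, but a covariance certificate no longer suffices for the full trade-off. Sum-of-squares methods entered robust estimation through Hopkins and Li (2018) and Kothari, Steinhardt and Steurer (2018).

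**SQ lower bounds.** We use the hidden-direction framework of Diakonikolas, Kane and Stewart (2017) and the correlation argument of Feldman et al. (2017). Finding moment-matching distributions by duality is also standard (Diakonikolas and Kane, 2023). The new ingredient is a sharp bound on the transport cost of moment matching. Recent trade-offs for Gaussian means concern missing data (Diakonikolas, Kane and Pittas, 2026; Verchand et al., 2026) and confidence sets with unknown $\varepsilon$ (Diakonikolas, Gao, Kane and Luo, 2026). These models have no local corruptions.

### 1.3 Notation and Preliminaries

We write $G$ for a standard normal variable, $\varphi$ for its density, and $\Pi_V$ for the orthogonal projection onto a subspace $V$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Throughout, $0<\varepsilon,\rho\le\delta\le\delta_0$ for a sufficiently small absolute constant $\delta_0$. For $p\in[1,2]$, put $p^*=p/(p-1)\in[2,\infty]$ and
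$$L=\sqrt{\log(1/\delta)},\qquad L_p=\min\{L,\sqrt{p^*}\},\qquad \kappa_p=\varepsilon\rho L_p/\delta^2,\qquad\kappa=\kappa_1 .$$
We take $p=1$ unless stated otherwise.

**Wasserstein distances.** Let $\mathsf W_p$ be the $p$-Wasserstein distance, and let $\mathsf W_{1,k}$ be the supremum of $\mathsf W_1$ over $k$-dimensional orthogonal projections. The distance $\mathsf W_{1,k}$ is at least the distance between means, with equality for translates. Hence all our bounds for mean estimation also hold for learning $\mathcal N(\mu,I_d)$ under $\mathsf W_{1,k}$, for every $k\in[d]$.

**Statistical queries.** An SQ algorithm with tolerance $t$ (Kearns, 1998) adaptively submits functions $\psi:\mathbb R^d\to[-1,1]$ and receives their expectations up to adversarial error $t$. When comparing with sample-based algorithms, we regard $t^{-2}$ as the sample size and the number of queries as the running time, as is customary.

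**Pseudo-expectations.** A pseudo-expectation of degree $4m$ is a linear functional $\tilde{\mathbb E}$ on polynomials in $v\in\mathbb R^d$ of degree at most $4m$, with $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}f^2\ge0$ and $\tilde{\mathbb E}[(\|v\|^2-1)f]=0$. It is *on* $V^\perp$ if $\tilde{\mathbb E}f$ depends only on the restriction of $f$ to $V^\perp$. Evaluation at a unit vector is an example. Whenever degrees permit, the following standard facts hold:

- the Cauchy–Schwarz inequality is valid for $\tilde{\mathbb E}$;
- $\tilde{\mathbb E}[f^2(v\cdot u)^2]\le\|u\|^2\,\tilde{\mathbb E}f^2$, and every monomial has pseudo-expectation in $[-1,1]$;
- a univariate polynomial inequality valid on $\mathbb R$ may be applied to $v\cdot z$ under $\tilde{\mathbb E}$.

Optimizing over $\tilde{\mathbb E}$ is a semidefinite program of size $(d+1)^{O(m)}$. We treat it as solved exactly. An additive error $\delta$ in the objective would change only constants.

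## 2 Robust Gaussian Learning

We first prove the lower bound and then match it. Deferred proofs are in Appendices A and B.

### 2.1 The Population Limit

> **Setting A:** Nature chooses $\mu\in\mathbb R^d$, a distribution $P'$ with $\mathsf W_p(P',\mathcal N(\mu,I_d))\le\rho$, and an arbitrary distribution $B$. The learner has SQ access to $\tilde P=(1-\varepsilon)P'+\varepsilon B$.

Error $\Omega(\varepsilon+\rho)$ is unavoidable even if $\tilde P$ is known exactly. A translation by $\rho$ cannot be detected, and two unit-covariance Gaussians at distance $\varepsilon$ have a common Huber contamination (Chen, Gao and Ren, 2018). SQ algorithms face a higher barrier.

**Theorem 1 (SQ lower bound).** *Let $p\in[1,2]$, let $m$ be an integer with $1\le m\le\kappa_p/1000$, and let $d\ge\log^2(1/\delta)$. Under Setting A, no SQ algorithm with tolerance at least $2d^{-(m+1)/8}$ and at most $e^{\sqrt d/5}$ queries can guarantee $\|\hat\mu-\mu\|\le\delta$ with probability $2/3$. This holds even if $B$ is known to be a Gaussian with identity covariance.*

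**Proof.** The main step is a one-dimensional construction.

**Lemma 2 (Hiding outliers by transport).** *Let $R=2(1-\varepsilon)\delta/\varepsilon$. For $m$ as above, there is a distribution $A'$ with $\mathsf W_p(A',\mathcal N(2\delta,1))\le\rho$ such that*
$$A=(1-\varepsilon)A'+\varepsilon\,\mathcal N(-R,1)$$
*has the same first $m$ moments as $\mathcal N(0,1)$, and $\chi^2(A\,\|\,\mathcal N(0,1))\le1$.*

The proof, in Appendix A, uses Bernstein's inequality for polynomials to bound the moment discrepancy of the unperturbed mixture. Duality then converts this bound into a perturbation.

For a unit vector $v$, let $\tilde P_v$ have law $A$ along $v$ and an independent standard Gaussian law on $v^\perp$. This is an instance of Setting A with $\mu=2\delta v$ and $B=\mathcal N(-Rv,I_d)$.

Choose $N=\lfloor e^{\sqrt d/4}\rfloor$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

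Let $1+g_v$ be the density of $\tilde P_v$ relative to $\mathcal N(0,I_d)$, and let $c_j$ be the normalized Hermite coefficients of $A/\varphi-1$. Lemma 2 gives $c_j=0$ for $j\le m$ and $\sum_j c_j^2\le1$. In $L^2(\mathcal N(0,I_d))$ we therefore have $\|g_v\|\le1$ and, for distinct chosen $u,v$,
$$|\langle g_u,g_v\rangle|=\Big|\sum_{j>m}c_j^2(u\cdot v)^j\Big|\le\gamma:=d^{-(m+1)/4}.$$
Suppose a query $\psi$ satisfies $|\langle\psi,g_v\rangle|>2\sqrt\gamma$ for $N'$ of the vectors. Summing the corresponding $g_v$ with suitable signs and applying Cauchy–Schwarz gives $4\gamma N'^2\le N'+\gamma N'^2$. Hence $N'\le1/\gamma$.

Draw $v$ uniformly from the chosen vectors, and let the oracle return the expectation under $\mathcal N(0,I_d)$ whenever the tolerance allows. Fix the algorithm's random bits. If it makes $Q$ queries, it sees the same answers for all but $Q/\gamma$ values of $v$. The points $2\delta v$ are more than $2\delta$ apart, so the output on those answers is correct for at most one $v$. The success probability is thus at most $(Q/\gamma+1)/N$.

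Finally, $m+1\le L/500\le d^{1/4}/500$ and $\log d\le4d^{1/4}$, so $1/\gamma\le e^{\sqrt d/500}$. Since $d\ge\log^2(1/\delta_0)$ is large, the success probability is below $2/3$. ∎

**Remark.** The outliers in this construction are mean-shifted copies of the inliers. Without local corruptions, such outliers allow any fixed accuracy in time polynomial in $d$ (Diakonikolas, Iakovidis, Kane and Pittas, 2025).

### 2.2 Finite-Sample Algorithms

Our upper bounds allow an adaptive adversary. The only difference from the model of Nietert et al. is that $S$ is chosen first.

> **Setting B:** A set $S\subseteq[n]$ with $|S|\ge(1-\varepsilon)n$, unknown to the learner, is fixed. Then $X_1,\dots,X_n$ are drawn i.i.d. from $P=\mathcal N(\mu,I_d)$. An adversary inspects them and gives the learner any points $\tilde X_1,\dots,\tilde X_n$ with $\frac1n\sum_{i\in S}\|\tilde X_i-X_i\|^p\le\rho^p$.

By Markov's inequality, i.i.d. samples from Setting A satisfy these constraints with parameters $(100\varepsilon,100\rho)$ with probability at least $0.98$.

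A standard net argument attains the minimax error. We record a version that works on any subspace.

**Proposition 3 (Exhaustive search).** *Under Setting B with $n\gtrsim d/\delta^2$, the following holds with probability $0.99$. Given any subspace $V$, one can compute $\hat\mu_V\in V$ with $\|\hat\mu_V-\Pi_V\mu\|\lesssim\delta$ in time $e^{O(\dim V)}\mathrm{poly}(n,d)$.*

We can therefore afford to search a subspace of dimension $O(L^2)$. On its complement, we need a certificate that the weighted mean is accurate.

We assume from now on that $\varepsilon\ge\delta/L$. This loses nothing, since raising $\varepsilon$ to $\delta/L$ replaces $\kappa_p$ by at most $\max\{\kappa_p,1\}$. Let $m$ be the smallest odd integer with $m\ge\kappa$, and set
$$H=50L,\qquad s=H/m,\qquad b=\delta/\varepsilon\in[1,L],\qquad\lambda=\delta^2/\varepsilon\ge\delta .$$
Since $\kappa\le m\le\kappa+2$ and $\kappa\le L/b$, we have
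$$m\le3L/b,\qquad b\le s\le H,\qquad \rho s\le50\lambda. \tag{1}$$
With $T_m$ the Chebyshev polynomial, define $F$ by
$$F(0)=F'(0)=0,\qquad F''(y)=\Big(\frac{T_m(y/H)}{y/s}\Big)^2 .$$
On $[-H,H]$, this polynomial behaves like Huber's loss with its knee at $s$.

**Lemma 4 (Polynomial Huber loss).** *$F$ is an even convex polynomial of degree $2m$. With $U=2y/H$:*

*(a) $F(y)\ge\frac15\min\{y^2,s|y|\}$ for all $y$.*

*(b) $|F'(y)|\le2s$ for $|y|\le H$.*

*(c) For all $y$, we have $F''(y)\le1+U^{2m-2}$, $\;F(y)\le\frac{y^2}2(1+U^{2m-2})$, and $F'(y)^2\le8s^2(1+U^{4m-2})$.*

Part (a) ensures that outliers which move the mean also raise the loss. Part (b) limits the effect of local corruptions on the loss to $O(\rho s)$, compared with $O(\rho L)$ for the variance.

Let $F_0=\mathbb EF(G)$. For a pseudo-expectation of degree $4m$, define
$$a_j(z)=\tilde{\mathbb E}(v\cdot z)^{2j},\qquad h(z)=\tilde{\mathbb E}F(v\cdot z),\qquad\tau(z)=\big[h(z)-1-\min\{a_1(z),H^2\}\big]_+ .$$
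Below, $K$ is a sufficiently large absolute constant.

> **Algorithm 1**
>
> 1. Compute a warm start $\mu_0$ by the method of Pittas and Pensia. Set $z_i=\tilde X_i-\mu_0$, $w_i=1$ and $V=\{0\}$.
> 2. While $\dim V<\min\{d,L^2\}$, find $\tilde{\mathbb E}$ on $V^\perp$ maximizing $\frac1n\sum_iw_ih(z_i)$, and take the first step that applies:
>    - **Stop.** If the maximum is at most $F_0+K\lambda$, leave the loop.
>    - **Filter.** If $\frac1n\sum_iw_i\tau(z_i)>\delta$, multiply each positive $w_i$ by $1-\tau(z_i)/\max_{j:w_j>0}\tau(z_j)$.
>    - **Grow.** Diagonalize $\tilde{\mathbb E}vv^\top=\sum_j\nu_je_je_j^\top$ and draw $u=\sum_j\pm\sqrt{\nu_j}\,e_j$ with independent uniform signs. Add $u$ to $V$. Set $w_i=0$ whenever $\|\Pi_Vz_i\|>H$.
> 3. Return $\hat\mu=\hat\mu_V+\Pi_{V^\perp}\big(\mu_0+\frac1n\sum_iw_iz_i\big)$, with $\hat\mu_V$ from Proposition 3.

**Theorem 5 (Matching algorithm).** *There is an absolute constant $C$ such that, under Setting B with $n\ge(d/\delta)^{C(1+\kappa)}$, Algorithm 1 runs in time $\mathrm{poly}(n)$ and satisfies $\|\hat\mu-\mu\|\lesssim\delta$ with probability at least $0.9$.*

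The analysis has two cases. If the excess loss is explained by the quadratic form $a_1$, a Grow step captures part of the outliers' squared length, which can happen only $O(L^2)$ times in expectation. Otherwise the scores $\tau$ are large and we filter. Filtering is safe because perturbed inliers have negligible scores, as the next lemma implies.

**Lemma 6 (Self-bounding of pseudo-moments).** *For every pseudo-expectation of degree $4m$ and $x\sim\mathcal N(0,I_d)$,*
$$\mathbb E\sup_{\|\Delta\|\le2L}\Big[(2/H)^{2m-2}a_m(x+\Delta)-a_1(x+\Delta)-1\Big]_+\le\delta^9 .$$

For a true distribution over $v$, this follows by separating out the rare event $|v\cdot x|\gtrsim L$. Pseudo-expectations do not allow such a case distinction. Our proof instead adds an independent Gaussian vector and integrates by parts.

We now combine the two theorems.

**Corollary 7 (Optimal error for a given budget).** *Let $\varepsilon+\rho$ be sufficiently small, let $D\ge1$, and put*
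$$\delta_D=\varepsilon+\rho+\sqrt{\varepsilon\rho/D}\;\log^{1/4}\tfrac1{\varepsilon+\rho}.$$
*Error $O(\delta_D)$ is attainable with $(d/\delta_D)^{O(D)}$ samples and time. If $d\ge\log^2\frac1{\varepsilon+\rho}$, every SQ algorithm with tolerance $d^{-D}$ and at most $e^{\sqrt d/5}$ queries has worst-case error $\Omega(\delta_D)$.*

**Proof.** For the upper bound, $\delta=\delta_D$ gives $\kappa\le D$.

For the lower bound, let $\delta$ be a small constant times the last term of $\delta_D$. If $\delta<\varepsilon+\rho$, the bound $\Omega(\varepsilon+\rho)$ suffices. Otherwise $\log(1/\delta)\asymp\log\frac1{\varepsilon+\rho}$, and Theorem 1 applies with $m=\lceil8D\rceil+1$. ∎

**Corollary 8 (Trade-off between sensitivities).** *Let $\varepsilon$ be sufficiently small, $d\ge\log^2(1/\varepsilon)$ and $\alpha,\beta,D\ge1$. If SQ algorithms with the budget of Corollary 7 achieve error $\alpha\varepsilon+\beta\rho$ for every $\rho$, then*
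$$\alpha\beta\gtrsim\sqrt{\log(1/\varepsilon)}/D .$$
*Conversely, this inequality implies $\delta_D\lesssim\alpha\varepsilon+\beta\rho$.*

**Proof.** We may assume $\alpha\le\sqrt{\log(1/\varepsilon)}$. At $\rho=\alpha\varepsilon/\beta$, Corollary 7 gives $\alpha\varepsilon\gtrsim\varepsilon\sqrt{\alpha/(\beta D)}\log^{1/4}(1/\varepsilon)$, which rearranges to the claim. The converse follows from the AM–GM inequality. ∎

The coefficients $\alpha$ and $\beta$ are analogues of the gross-error and local-shift sensitivities of Hampel (1974). With unlimited computation, both can be bounded at once. For efficient SQ algorithms, their product diverges as $\varepsilon\to0$.

### 2.3 Other Corruption Models

The hard instance spends its transport budget on a small amount of mass. A $\mathsf W_p$ budget with $p>1$ makes this expensive.

**Theorem 9 ($\mathsf W_p$ corruptions).** *Let $1<p\le2$, let $\varepsilon+\rho$ be sufficiently small, and put*
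$$\delta^{(p)}=\varepsilon+\rho+\sqrt{\varepsilon\rho}\,\min\Big\{p^*,\log\tfrac1{\varepsilon+\rho}\Big\}^{1/4}.$$
*Under Setting B, Algorithm 1 with $m=1$ and $\delta=\delta^{(p)}$ attains error $O(\delta^{(p)})$ with probability $0.9$, using $\mathrm{poly}(d/\delta)$ samples and time. For $d$ and SQ algorithms as in Corollary 7, the worst-case error is $\Omega(\delta^{(p)}/\sqrt D)$. All constants are independent of $p$.*

For total variation outliers, the new term is hidden, because
$$\sqrt{\varepsilon\rho}\log^{1/4}(1/\varepsilon)\le\varepsilon\sqrt{\log(1/\varepsilon)}+\rho.$$
This reconciles our results with those of Pittas and Pensia.

## 3 Robust Stochastic Optimization

Nietert et al. use their estimate as the center of a Wasserstein distributionally robust optimization problem. The same reduction applies here, and no SQ procedure improves on it in the worst case. For a loss family $\mathcal L$ with population minimizer $\ell_\star$, the excess risk of $\hat\ell\in\mathcal L$ is $\mathbb E_P[\hat\ell]-\mathbb E_P[\ell_\star]$.

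**Corollary 10.** *In the setting of Theorem 5, let $\hat P=\mathcal N(\hat\mu,I_d)$, and let $\hat\ell$ minimize $\sup\{\mathbb E_Q[\ell]:\mathsf W_1(Q,\hat P)\le C'\delta\}$ over a family of Lipschitz losses, where $C'$ is a large constant. With probability $0.9$, its excess risk is $O(\|\ell_\star\|_{\mathrm{Lip}}\,\delta)$.*

*Conversely, for the losses $\ell_u(x)=u\cdot x$ with $\|u\|=1$, no SQ algorithm as in Theorem 1 guarantees excess risk at most $\delta/4$ with probability $2/3$.*

**Proof.** On the event of Theorem 5, the ambiguity set contains $P$ and has diameter at most $2C'\delta$. Hence
$$\mathbb E_P[\hat\ell]\le\sup_Q\mathbb E_Q[\hat\ell]\le\sup_Q\mathbb E_Q[\ell_\star]\le\mathbb E_P[\ell_\star]+2C'\delta\|\ell_\star\|_{\mathrm{Lip}}.$$

On the instance $\tilde P_v$, the excess risk of $\ell_u$ is $\delta\|u+v\|^2$. For a given $u$, this is at most $\delta/4$ for at most one of the chosen vectors $v$. The proof of Theorem 1 then applies unchanged. ∎

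## 4 Concluding Remarks and Future Work

Local corruptions do create a computational obstacle to robust Gaussian estimation. It is logarithmic in size, it appears once the outliers follow Huber's model, and our bounds determine it up to constants at every polynomial budget. Several questions remain.

- Our lower bound also holds for the stronger sliced local adversary of Pittas and Pensia, but our algorithm uses Euclidean bounds on the perturbations. Is the same rate attainable in their model?
- Can error $O(\delta_1)$ from Corollary 7 be reached with a number of samples nearly linear in $d$?
- Does the lower bound extend beyond SQ algorithms under a standard hardness assumption?

## References

- P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- P. Chao and E. Dobriban. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853, 2023.
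- M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.
- I. Diakonikolas, C. Gao, D. Kane and Y. Luo. Adaptive robust confidence sets in high dimensions. arXiv:2610.15723, 2026.
- I. Diakonikolas, G. Iakovidis, D. Kane and T. Pittas. Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772, 2025.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robustly learning a Gaussian: getting optimal error, efficiently. *SODA*, 2018.
- I. Diakonikolas and D. Kane. *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.
- I. Diakonikolas, D. Kane, A. Pensia and T. Pittas. Near-optimal algorithms for Gaussians with Huber contamination: mean estimation and linear regression. arXiv:2312.01547, 2023.
- I. Diakonikolas, D. Kane and T. Pittas. High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798, 2026.
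- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.
- F. Hampel. The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.*, 1974.
- S. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. *STOC*, 2018.
- P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.
- P. Jacobs, L. Patel, A. Bhattacharya and D. Pati. Robust simulation based inference through robust optimal transport. arXiv:2605.18741, 2026.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
- P. Kothari, J. Steinhardt and D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.
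- S. Nietert, Z. Goldfeld and S. Shafiee. Robust distribution learning with local and global adversarial corruptions. *COLT*, 2024. arXiv:2406.06509.
- T. Pittas and A. Pensia. Optimal robust estimation under local and global corruptions: stronger adversary and smaller error. arXiv:2410.17230, 2024.
- A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- K. Verchand, A. Pensia, S. Haque and R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712, 2026.
- B. Zhu, J. Jiao and D. Tse. Deconstructing generative adversarial networks. *IEEE Trans. Inf. Theory*, 2020.

## Appendix A. Proofs for Section 2.1

We use two classical facts (see Borwein and Erdélyi, 1995). Let $r$ be a polynomial of degree at most $m$ with $|r|\le1$ on $[-1,1]$.

- **Markov's inequality:** $|r'|\le m^2$ on $[-1,1]$.
- **Bernstein's lemma:** $|r(z)|\le|z+\sqrt{z^2-1}|^m$ on $\mathbb C$, taking the branch of modulus at least one.

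Since $|z|+\sqrt{|z|^2+1}\le e^{|z|}$, the second fact implies $|r(z)|\le e^{m|z|}$.

### A.1 Proof of Lemma 2

Put $\ell=L_p/2$. The hypothesis reads $1\le m\le\varepsilon\rho\ell/(500\delta^2)$. Since $\varepsilon,\rho\le\delta$, we have
$$\ell\ge500m,\qquad mR\le\ell,\qquad\delta\le e^{-4\ell^2}.$$
Let $T$ equal $2\delta$ with probability $1-\varepsilon$ and $-R$ otherwise, independently of $G$. Then $\mathbb ET=0$, $|T|\le R$ and $\mathbb ET^2\le4\delta^2/\varepsilon$. The law of $T+G$ is the unperturbed mixture.

**The moment discrepancy.** For a polynomial $r$ of degree less than $m$ with antiderivative $q$, define
$$\Gamma(r)=\mathbb Eq(G)-\mathbb Eq(T+G),\qquad\|r\|=\max_{[-\ell,\ell]}|r| .$$
Bernstein's lemma gives $|r(z)|\le\|r\|e^{m|z|/\ell}$. Cauchy's estimate on a circle of radius $\ell/m$ then gives $|r'(x)|\le\frac m\ell e^{1+m|x|/\ell}\|r\|$. For $|t|\le R$, it follows that
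$$\mathbb E|r'(t+G)|\le\tfrac m\ell\, e^2\,\mathbb Ee^{|G|}\,\|r\|\le25\,\tfrac m\ell\,\|r\|.$$
Expand $t\mapsto\mathbb Eq(t+G)$ to second order at $0$. Since $\mathbb ET=0$,
$$|\Gamma(r)|\le\frac12\cdot\frac{4\delta^2}\varepsilon\cdot\frac{25m}\ell\,\|r\|\le\frac\rho{10}\|r\|. \tag{2}$$

**Duality.** Let $\sigma=\ell/(4m^2)$, so that $1/\sigma\le\ell$. Let $K_\sigma$ be the triangular probability density on $[-\sigma,\sigma]$, and put $I=[-\ell+\sigma,\ell-\sigma]$.

Take a maximizer of $|r|$ on $[-\ell,\ell]$ and the point of $I$ nearest to it. The convolution $r*K_\sigma$ at that point averages $r$ over points of $[-\ell,\ell]$ within $2\sigma$ of the maximizer. By Markov's inequality,
$$\max_I|r*K_\sigma|\ge(1-2\sigma m^2/\ell)\|r\|=\|r\|/2 .$$
Together with (2), this shows that $r*K_\sigma\mapsto\Gamma(r)$ is a well-defined functional of norm at most $\rho/5$ on a subspace of $C(I)$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu$ on $I$ with $|\nu|(I)\le\rho/5$.

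Set $f=\nu*K_\sigma$. This function is Lipschitz, vanishes outside $(-\ell,\ell)$, and satisfies
$$\int rf=\Gamma(r),\qquad\|f\|_1\le\frac\rho5,\qquad\|f\|_\infty\le\frac{\rho\ell}5,\qquad\|f'\|_\infty\le\frac{\rho\ell^2}5 .$$

**The distribution.** Define
$$A'(x)=\varphi(x-2\delta)-\frac{f'(x)}{1-\varepsilon}.$$
On $[-\ell,\ell]$, the first term is at least $2e^{-\ell^2}$, and the second has absolute value at most $\delta\ell^2\le e^{-\ell^2}$. As $\int f'=0$, $A'$ is a probability density. For every polynomial $q$ of degree at most $m$, integration by parts gives
$$\mathbb E_A[q]=\mathbb Eq(T+G)+\int q'f=\mathbb Eq(G).$$

**Transport cost.** The distribution functions of $A'$ and $\mathcal N(2\delta,1)$ differ by $f/(1-\varepsilon)$. Their monotone coupling therefore has mean displacement at most $2\rho/5$. It moves points only within $[-\ell,\ell]$, where both densities are at least $e^{-\ell^2}$. So each displacement is at most $2\|f\|_\infty e^{\ell^2}\le\frac{2\rho}5e^{2\ell^2}$. Interpolating between the mean and the maximum, and using $\ell^2\le p^*/4$,
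$$\mathsf W_p(A',\mathcal N(2\delta,1))\le\tfrac{2\rho}5\,e^{2\ell^2/p^*}\le\tfrac{2\rho}5\,e^{1/2}\le\rho .$$

**Divergence.** By the triangle inequality in $L^2(\varphi)$ and the bounds $R\le\ell\le L/2$,
$$\sqrt{\chi^2(A\,\|\,\mathcal N(0,1))}\le\sqrt{e^{4\delta^2}-1}+\varepsilon e^{R^2/2}+\|f'\|_\infty\sqrt{2\ell e^{\ell^2}}\lesssim\delta^{7/8}L^3.$$
The right side is below $1$ when $\delta_0$ is small. ∎

## Appendix B. Proofs for Sections 2.2 and 2.3

### B.1 Proof of Proposition 3

Let $\psi(y)=\max\{-1,\min\{1,y\}\}$ and $\bar\psi(t)=\mathbb E\psi(t+G)$. The function $\bar\psi$ is odd and increasing, with $\bar\psi'\ge0.4$ on $[-1,1]$.

Since $\psi(y)=\int_{-1}^1\mathbf 1\{y>t\}\,dt-1$, the VC inequality for halfspaces bounds the deviation of all clean averages of $\psi(u\cdot X_i-t)$ by $O(\sqrt{d/n})$, with probability $0.99$. The corruptions change these averages by at most $2\varepsilon+\rho$. Hence, for all unit $u$ and all $t$,
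$$\Big|\frac1n\sum_i\psi(u\cdot\tilde X_i-t)-\bar\psi(u\cdot\mu-t)\Big|\lesssim\delta .$$
Any zero $t_u$ of the empirical average therefore satisfies $|t_u-u\cdot\mu|\lesssim\delta$.

Take a $1/2$-net of the unit sphere of $V$, of size $e^{O(\dim V)}$. By linear programming, find $\hat\mu_V\in V$ minimizing the maximum of $|u\cdot\hat\mu_V-t_u|$ over the net. The point $\Pi_V\mu$ has objective value $O(\delta)$, so $|u\cdot(\hat\mu_V-\Pi_V\mu)|\lesssim\delta$ on the net. This gives the claim. ∎

### B.2 Proof of Lemma 4

Since $m$ is odd, $T_m(y/H)/y$ is an even polynomial of degree $m-1$. This gives the first assertion.

For $y=H\sin\vartheta$ with $|\vartheta|\le\pi/2$, we have $F''(y)=\sin^2(m\vartheta)/(m\sin\vartheta)^2$. Thus $F''(y)\le\min\{1,s^2/y^2\}$ on $[-H,H]$, and integrating gives (b).

If $|y|\le s$, then $|m\vartheta|\le\pi/2$, so $F''(y)\ge4/\pi^2>2/5$. Integrating twice, and using convexity beyond $s$, gives (a).

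For $|z|\ge1$ we have $|T_m(z)|\le2^{m-1}|z|^m$. Hence $F''(y)\le U^{2m-2}/m^2$ for $|y|\ge H$. This gives the first bound in (c), and the second follows by integrating twice. Integrating once gives $|F'(y)|\le2s+s|U|^{2m-1}$, which implies the third. ∎

### B.3 Proof of Lemma 6

**Concentration.** Let $1\le j\le2m$. Cauchy–Schwarz for $\tilde{\mathbb E}$ gives
$$\|\nabla a_j\|\le2j\sqrt{a_ja_{j-1}} . \tag{3}$$
Applying $\tilde{\mathbb E}$ to $y^{2j-2}\le\frac{j-1}{jt}y^{2j}+\frac1jt^{j-1}$ and optimizing over $t>0$ gives $a_{j-1}\le a_j^{1-1/j}$. Together with (3), this shows that $a_j^{1/(2j)}$ is $1$-Lipschitz.

We also have $\mathbb Ea_j(x)=(2j-1)!!\le L^{2j}$, because $2j\le12L\le L^2$. Define
$$N_j=\sup_{\|\Delta\|\le2L}a_j(x+\Delta)^{1/(2j)} .$$
Gaussian concentration yields $\Pr(N_j>3L+t)\le e^{-t^2/2}$. In particular, $\Pr(N_j>H/2)\le\delta^{20}$. Integrating the tail and then applying Cauchy–Schwarz,
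$$(\mathbb EN_j^k)^{1/k}\le5L\quad(1\le k\le L^2),\qquad\mathbb E\big[(2N_j/H)^k\,\mathbf 1\{N_j>H/2\}\big]\le\delta^{10}\quad(1\le k\le L^2/2). \tag{4}$$

**Adding noise.** Let $\Delta(x)$ be a measurable maximizer in the lemma, and let $\mathcal E$ be the event that the maximum is positive. Draw $g\sim\mathcal N(0,I_d)$ independently of $x$, and put
$$z=x+\Delta(x),\qquad y=z+g,\qquad M_j=\mathbb E[\mathbf 1_{\mathcal E}\,a_j(y)].$$
The binomial theorem gives $\mathbb E_g\,a_m(z+g)\ge a_m(z)$ and $\mathbb E_g\,a_1(z+g)=a_1(z)+1$. The quantity in the lemma is therefore at most
$$(2/H)^{2m-2}M_m-M_1 .$$

**A recursion.** Fix $2\le j\le m$. We have $2j\,a_j(y)=y\cdot\nabla a_j(y)$, and the Laplacian of $a_j$ is $2j(2j-1)a_{j-1}$. Write $y=2g+(z-g)$ and integrate by parts in $g$ in the first term. This gives
$$M_j=2(2j-1)M_{j-1}+\frac1{2j}\,\mathbb E\big[\mathbf 1_{\mathcal E}\,(z-g)\cdot\nabla a_j(y)\big].$$
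Let $u(y)$ be the unit vector along $\nabla a_j(y)$, or a fixed unit vector where the gradient vanishes. Put $\xi=|(z-g)\cdot u(y)|$. By (3) and AM–GM, the last term is at most $\frac12M_j+\frac12\mathbb E[\mathbf 1_{\mathcal E}\,\xi^2a_{j-1}(y)]$. Hence
$$M_j\le8jM_{j-1}+\mathbb E[\mathbf 1_{\mathcal E}\,\xi^2a_{j-1}(y)]. \tag{5}$$

**The tail of $\xi$.** Set $g'=g+\Delta(x)$. Then $y=x+g'$ and $z-g=x-g'+2\Delta(x)$, so
$$\xi\le4L+|(x-g')\cdot u(x+g')| .$$
If $(x,g')$ were standard Gaussian on $\mathbb R^{2d}$, then $x-g'$ and $x+g'$ would be independent, and this inner product would have law $\mathcal N(0,2)$. The actual law of $(x,g')$ has density $\exp(\Delta(x)\cdot g'-\|\Delta(x)\|^2/2)$ relative to the standard Gaussian. This density has second moment at most $e^{4L^2}$. By Cauchy–Schwarz,
$$\Pr(\xi>4L+t)\le\sqrt2\,e^{2L^2-t^2/8},\qquad\text{and so}\qquad\mathbb E[\xi^4\mathbf 1\{\xi>20L\}]\le\delta^{20}.$$

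**Conclusion.** The point $y$ is within $2L$ of $x+g$, which has the law of $\sqrt2x$. So (4) gives $(\mathbb Ea_{j-1}(y)^2)^{1/2}\le(10L)^{2j-2}$. Splitting (5) according to whether $\xi\le20L$,
$$M_j\le(8j+400L^2)M_{j-1}+\delta^{10}(10L)^{2j-2}\le(H/2)^2M_{j-1}+\delta^{10}(H/2)^{2j-2}.$$
Divide by $(H/2)^{2j-2}$ and sum over $j=2,\dots,m$. We obtain $(2/H)^{2m-2}M_m-M_1\le m\delta^{10}\le\delta^9$. ∎

### B.4 Regularity of the Clean Sample

Define
$$\omega(x)=\sup_{\|\Delta\|\le2L}\tau(x+\Delta)+\sup_{\|\Delta\|\le2L}\big[\|\nabla h(x+\Delta)\|-4s\big]_+,\qquad\bar F(y)=F(\min\{|y|,H\}).$$
By Lemma 4, $\bar F$ is $2s$-Lipschitz and $0\le\bar F\le\min\{F,2sH\}$. Write $x_i=X_i-\mu$.

**Lemma 11.** *If $n\ge(d/\delta)^{Cm}$ for a large constant $C$, the following hold with probability $0.99$, simultaneously for all pseudo-expectations of degree $4m$, all unit $v$, all $\|\theta\|\le1$, and all subspaces $V$ of dimension at most $2L^2$:*

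- *(R1) $\frac1n\sum_{i\in S}\omega(x_i)\le\delta^4$.*
- *(R2) $\frac1n\sum_{i\in S}h(x_i+\theta)\le F_0+\|\theta\|^2+\delta$.*
- *(R3) $\frac1n\sum_{i\in S}\bar F(v\cdot(x_i+\theta))\ge F_0-3\delta$.*
- *(R4) $\frac1n\sum_{i\in S}[\|\Pi_Vx_i\|-H/2]_+\le\delta^4$.*
- *(R5) $\|\frac1n\sum_{i\in S}x_i\|\le\delta$.*

**Proof.** We first bound the expectations.

*(R1).* Lemma 4(c) gives $h\le\frac12a_1+\frac12(2/H)^{2m-2}a_m$. Hence
$$\tau\le\tfrac12\big[(2/H)^{2m-2}a_m-a_1-1\big]_++[a_1-H^2]_+ .$$
It also gives
$$\|\nabla h(z)\|^2\le\tilde{\mathbb E}F'(v\cdot z)^2\le8s^2\big(1+(2/H)^{4m-2}a_{2m-1}(z)\big).$$
So $\|\nabla h\|\le4s\max\{1,(2N_{2m-1}/H)^{2m-1}\}$ within distance $2L$ of $x$. By Lemma 6 and (4), $\mathbb E\omega\le\delta^9+(H^2+4s)\delta^{10}\le\delta^8$.

*(R2).* The function $\theta\mapsto\mathbb Eh(x+\theta)$ is even and equals $F_0$ at the origin. Since $F''$ is a square, the second derivative of $h$ at $z$ in any unit direction is at most
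$$\tilde{\mathbb E}F''(v\cdot z)\le1+(2/H)^{2m-2}a_{m-1}(z).$$
At $z=x+\theta$ with $\|\theta\|\le1$, this has expectation at most $2$, by (4). Thus $\mathbb Eh(x+\theta)\le F_0+\|\theta\|^2$.

*(R3).* Lemma 4(c) and $(2m-1)!!\le(2m)^{m-1}$ give $F_0\le1$. For $|y|>H$, Lemma 4(c) also gives $F(y)\le H^2U^{2m}$. Applying (4) to evaluation at a unit vector, we get $\mathbb E\bar F(G)\ge F_0-\delta$. Since $\bar F$ is even and nondecreasing in $|y|$, we have $\mathbb E\bar F(G+t)\ge\mathbb E\bar F(G)$ for all $t$. The left side of (R3) therefore has expectation at least $(1-\varepsilon)(F_0-\delta)\ge F_0-2\delta$.

*(R4) and (R5).* The summands in (R4) have expectation at most $\delta^8$, by Gaussian concentration. The summands in (R5) are centered.

It remains to bound the deviations uniformly. We use the following bracketing bound (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Suppose functions $f_\vartheta$ are indexed by a subset of $[-1,1]^N$, with $|f_\vartheta|\le W$ and $|f_\vartheta-f_{\vartheta'}|\le W\|\vartheta-\vartheta'\|_\infty$ pointwise. Then the expected supremum deviation of their averages over $n'$ i.i.d. points is $O(\|W\|_{L^2}\sqrt{N/n'})$.

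The points $(x_i)_{i\in S}$ are i.i.d. because $S$ was fixed in advance. Our families are indexed by the pseudo-moments and the entries of $v$, $\theta$ and $\Pi_V$, so $N\le(d+1)^{O(m)}$. The coefficients of $F$ are at most $2^{O(m)}$, and suprema over $\Delta$ preserve Lipschitz bounds in the parameters. We may therefore take $W(x)=(d/\delta)^{O(m)}(1+\|x\|)^{2m}$, whose $L^2$ norm is $(d/\delta)^{O(m)}$. For $C$ large, all deviations are at most $\delta^5$ with probability $0.99$. ∎

### B.5 Proof of Theorem 5

For isotropic sub-Gaussian data, even with adaptively chosen $S$, Corollary 1.5 of Pittas and Pensia (2024) gives a polynomial-time estimate with error $O(\varepsilon\sqrt{\log(1/\varepsilon)}+\rho+\sqrt{d/n})$ with probability $0.99$. We run it with both corruption levels set to $\delta$. Then $\theta=\mu-\mu_0$ satisfies $\|\theta\|^2\le\delta$.

Fix data and a warm start for which this bound, Lemma 11 and Proposition 3 all hold. The only remaining randomness is in the Grow steps.

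For $i\in S$, write $z_i=x_i+\theta+\Delta_i$. Let $J=\{i\in S:\|\Delta_i\|\le L\}$ and $J^c=[n]\setminus J$. Then $|S\setminus J|\le\rho n/L\le\varepsilon n$, so $|J^c|\le2\varepsilon n$.

For $i\in J$, the segment from $x_i+\theta$ to $z_i$ lies within distance $2L$ of $x_i$. On it, $\|\nabla h\|\le4s+\omega(x_i)$. Since $h\ge0$, conditions (R1), (R2) and (1) give, for every pseudo-expectation,
$$\frac1n\sum_{i\in J}\tau(z_i)\le\delta^4, \tag{6}$$
$$\frac1n\sum_{i\in J}h(z_i)\le F_0+2\delta+4s\rho+L\delta^4\le F_0+C_1\lambda, \tag{7}$$
where $C_1$ is an absolute constant.

**Running time.** Each Filter step sets a positive weight to zero. Each Grow step adds a unit vector orthogonal to $V$, because $\tilde{\mathbb E}vv^\top$ has trace one and range in $V^\perp$. So there are at most $n+L^2+2$ iterations, and always $\dim V\le2L^2$. The final search takes time $\delta^{-O(1)}\mathrm{poly}(n,d)$. The total is $\mathrm{poly}(n)$.

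**Little inlier weight is lost.** By (6), at most a $\delta^3$ fraction of the weight removed in any Filter step belongs to $J$. These steps therefore remove at most $\delta^3n$ weight from $J$ in total.

If a Grow step deletes $i\in J$, then the final subspace satisfies $\|\Pi_Vx_i\|>H-2L\ge H/2+1$. By (R4), there are at most $\delta^4n$ such indices. Writing $w_i'=w_i\mathbf 1\{i\in J\}$, we conclude that
$$\eta:=\frac1n\sum_{i\in S}(1-w_i')\le\frac{|S\setminus J|}n+2\delta^3\le\frac\rho L+2\delta^3. \tag{8}$$

**There are few Grow steps.** At a Grow step, the Stop and Filter conditions both fail. Using (7) and $\min\{a_1,H^2\}\ge h-1-\tau$,
$$\frac1n\sum_{i\in J^c}w_i\min\{a_1(z_i),H^2\}\ge(K-C_1)\lambda-2\varepsilon-\delta\ge\frac{K\varepsilon}2 . \tag{9}$$
For fixed $z$, the variable $Y=(u\cdot z)^2$ has $\mathbb EY=a_1(z)$ and $\mathbb EY^2\le3a_1(z)^2$. The Paley–Zygmund inequality gives $\Pr(Y\ge a_1(z)/2)\ge1/12$. Hence
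$$\mathbb E\min\{Y,H^2\}\ge\tfrac1{24}\min\{a_1(z),H^2\}.$$

Consider the nondecreasing potential
$$\Psi=\frac1n\sum_{i\in J^c}\min\{\|\Pi_Vz_i\|^2,2H^2\}\le4\varepsilon H^2 .$$
Every point of positive weight has $\|\Pi_Vz_i\|\le H$ before the step, so its term grows by at least $\min\{(u\cdot z_i)^2,H^2\}$. By (9), each Grow step raises $\Psi$ by at least $K\varepsilon/48$ in conditional expectation.

The expected number of Grow steps is thus at most $192H^2/K$, which is at most $L^2/100$ for large $K$. With probability $0.99$, the loop therefore ends with $V=\mathbb R^d$ or by a Stop step. In the first case, Proposition 3 finishes the proof.

**The certificate.** Suppose the loop ends by a Stop step, and fix a unit vector $v\perp V$. Evaluation at $v$ is a feasible pseudo-expectation, so
$$\frac1n\sum_iw_iF(v\cdot z_i)\le F_0+K\lambda .$$
On the other hand, the properties of $\bar F$, together with (R3), (8) and (1), give
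$$\frac1n\sum_{i\in J}w_iF(v\cdot z_i)\ge F_0-3\delta-2s\rho-2sH\eta\ge F_0-O(\lambda). \tag{10}$$
Subtracting, $\frac1n\sum_{i\in J^c}w_iF(v\cdot z_i)\lesssim\lambda$.

Since $b\le s$, Lemma 4(a) implies $|y|\le b+5F(y)/b$ for all $y$. The outliers therefore contribute
$$\frac1n\sum_{i\in J^c}w_i|v\cdot z_i|\lesssim\varepsilon b+\lambda/b=2\delta .$$
For the inliers, we use (R5), (R4) for the line spanned by $v$, and (8):
$$\begin{aligned}\Big|\frac1n\sum_{i\in S}w_i'\,v\cdot z_i-v\cdot\theta\Big|&\le\Big|\frac1n\sum_{i\in S}v\cdot x_i\Big|+\frac1n\sum_{i\in S}(1-w_i')|v\cdot x_i|+\rho+(\varepsilon+\eta)\|\theta\|\\&\le\delta+\frac{\eta H}2+\delta^4+\rho+\varepsilon+\eta\;\lesssim\;\delta .\end{aligned}$$
Thus $\|\Pi_{V^\perp}(\hat\mu-\mu)\|\lesssim\delta$, and Proposition 3 handles the component in $V$. The four failure events have total probability at most $0.04$. ∎

### B.6 Proof of Theorem 9

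The lower bound follows from Theorem 1 exactly as in Corollary 7, with $L_p$ in place of $L$.

For the upper bound, $\delta=\delta^{(p)}$ gives $\kappa_p\le1$. A $\mathsf W_p$ budget implies the same $\mathsf W_1$ budget, so Theorem 5 applies if $L_p=L$. Assume then that $L_p=\sqrt{p^*}$, which gives $\rho\sqrt{p^*}\le\lambda$.

With $m=1$ we have $F(y)=y^2/2$, $h=a_1/2$ and $s=H$. The first two relations in (1) still hold. The third was used only in (7) and (10), so it suffices to reprove those two bounds.

Since $\rho\le e^{-L^2}$,
$$\rho^pL^{2-p}\le\rho Le^{-(p-1)L^2}\le\rho/\sqrt{p-1}\le\lambda .$$
We have $\|\Delta_i\|\le L$ on $J$ and $|S\setminus J|/n\le(\rho/L)^p$. Together with the first inequality in (8), this yields
$$\frac1n\sum_{i\in J}\|\Delta_i\|^2\le\lambda,\qquad H^2\eta\lesssim\lambda. \tag{11}$$

Next, $a_1$ is a positive semidefinite quadratic form of trace one, so $\mathbb Ee^{a_1(x)/4}\le\sqrt2$ by Jensen's inequality. The proof of Lemma 11 therefore also gives, uniformly over pseudo-expectations,
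$$\frac1n\sum_{i\in S}e^{\min\{a_1(x_i),H^2\}/4}\le2,\qquad\frac1n\sum_{i\in S}[a_1(x_i)-H^2]_+\le\delta^4 .$$
The envelope gains only a factor $e^{H^2/4}=\delta^{-O(1)}$, so polynomially many samples suffice.

The first of these bounds shows that $\min\{\sqrt{a_1(x_i)},H\}$ has empirical $L^{p^*}$ norm $O(\sqrt{p^*})$. Since $\sqrt{a_1}$ is $1$-Lipschitz, Hölder's inequality gives
$$\frac1n\sum_{i\in J}\|\Delta_i\|\sqrt{a_1(x_i+\theta)}\lesssim\rho\|\theta\|+\rho\sqrt{p^*}+L\delta^4\lesssim\lambda .$$
Combining this with (11), we obtain for every pseudo-expectation
$$\frac1n\sum_{i\in J}|h(z_i)-h(x_i+\theta)|\le\frac1n\sum_{i\in J}\Big(\|\Delta_i\|\sqrt{a_1(x_i+\theta)}+\tfrac12\|\Delta_i\|^2\Big)\lesssim\lambda .$$
With (R2), this proves the final bound in (7). Applied to evaluation at $v$, with (R3) and (11), it gives
$$\frac1n\sum_{i\in J}w_iF(v\cdot z_i)\ge F_0-3\delta-2H^2\eta-O(\lambda)\ge F_0-O(\lambda),$$
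which is the final bound in (10). The rest of Appendix B.5 applies unchanged. ∎
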